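# Truncated Exponential Cone-Beam Transform: Uniqueness and Sharp Hölder Stability from an Arbitrarily Thin Beam

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, under a nonzero constant attenuation, an arbitrarily short orbit and an arbitrarily small detector determine a structured source on all measured rays, in any dimension. No part of the source has to be known. It suffices that along each ray the source is piecewise polynomial, piecewise algebraic or, more generally, a piecewise solution of a nonresonant differential equation. For sources of bounded variation with at most $N$ polynomial pieces of degree at most $D$ on each ray, we prove Hölder stability with every exponent below $1/(N(D+1))$, and no exponent above this threshold is possible. Both theorems are false without attenuation.

## I. Background and introduction

Reconstruction from truncated projections usually starts from the relation between line integrals and the Hilbert transform found by Gelfand and Graev [2]. Rullgård [3] obtained its counterpart for the exponential Radon transform (ERT), which models single photon emission computed tomography (SPECT) with constant attenuation. Analytic continuation of the truncated Hilbert transform (THT) then gives uniqueness in a region of interest (ROI) containing a known subregion [4, 5]. You [1] used the Sokhotski–Plemelj formulas to carry this uniqueness outside the field of view. In [6], the known subregion is replaced by the assumption that the source is piecewise polynomial in the ROI. Without attenuation, global uniqueness holds if the object solves a constant coefficient differential equation in the ROI [7], and stability in a polynomial ROI was proved in [8]. A survey is given in [9].

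These results use lines of all directions through the ROI. Local support theorems [10, 11] need only a small angular range, but the detector must see past the edge of the object. Stability is a further obstacle. Edges that are not tangent to a measured ray are microlocally invisible [12], and the THT is exponentially ill-posed [13]. Sobolev stability for cone-beam data fails when an open set of planes through the object misses the orbit [14].

Let $n\ge2$ and let $f\in L^1(\mathbb R^n)$ be supported in the closed unit ball. Let $a(t)$, $t\in T$, be a smooth orbit on an open interval, with $|a'|=1$ and $|a|>1$. For a known $\mu\in\mathbb C$, the exponential cone-beam transform is

$$g(t,\xi)=\int_0^\infty f(a(t)+s\xi)\,e^{\mu|\xi|s}\,ds,\qquad \xi\in\mathbb R^n\setminus\{0\}. \tag{1.1}$$

It is homogeneous of degree $-1$ in $\xi$. It describes pinhole and cone-beam SPECT when the attenuation is constant on a known convex body containing the source. We call $h_{t,\xi}(s)=f(a(t)+s\xi)$, $s>0$, the *profile* of $f$ on the ray, and extend it by zero to $s\le0$. A *thin beam* is an arbitrarily small open set of pairs $(t,\omega)\in T\times S^{n-1}$. Such data are limited in angle and truncated on every side.

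In this paper, we prove that a thin beam is enough when $\mu\neq0$. Theorem 1 gives uniqueness for a linear space of profiles that includes piecewise polynomials and the finite Chebyshev series $\sqrt{1-s^2}\sum c_kU_{k-1}(s)$ of [1], placed on any interval. The number of pieces, their endpoints and their coefficients are unknown and may vary arbitrarily from ray to ray. Theorem 2 gives the sharp Hölder threshold for piecewise polynomial profiles. Its estimate holds along the whole beam, including the invisible edges. To our knowledge, neither result was known even in the plane.

The argument runs as follows. If the data vanish, the Taylor coefficients of an exponentially weighted THT are polynomials in the ray parameter $u$. The weight, however, contains $\mu\sqrt{u^2+\beta^2}$. Every algebraic relation between the coefficients and the weight therefore survives a change of sign of $\mu$, and this is impossible for a nonzero profile in our class.

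Generating moments along rays by differentiating the data is an idea of [10, 11]. The passage from polynomial moments to algebraic relations is modeled on the converse of Abel's theorem [16]. The one-dimensional moment problem for piecewise solutions of differential equations was studied in [15].

## II. Uniqueness from a thin beam

For a distribution $h$ supported in $[s_0,s_1]\subset(0,\infty)$, define

$$H_\kappa h(z)=\int h(s)\,\frac{e^{\kappa(s-z)}}{s-z}\,ds,\qquad z\in\mathbb C\setminus[s_0,s_1]. \tag{2.1}$$

With $\kappa=\mu|\xi|$, we expand the transform of a profile at the vertex of its ray:

$$F(t,\xi,z)=H_\kappa h_{t,\xi}(z)=\sum_{k\ge0}F_k(t,\xi)z^k. \tag{2.2}$$

Both $g$ and $F_k$ are integrals of the profile against weights that are smooth for $s>0$. For a smooth weight $w$ with compact $\xi$-support away from $0$,

$$\iint f(a(t)+s\xi)\,w(t,\xi,s)\,d\xi\,ds=\iint f(x)\,w\Big(t,\frac{x-a(t)}s,s\Big)s^{-n}\,dx\,ds. \tag{2.3}$$

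Locally in $t$, only a compact range of $s>0$ contributes. Hence $g$ and $F_k$ are smooth functions of $t$ with values in distributions in $\xi$, and their derivatives depend continuously on $f\in L^1$.

Put $X=a'(t)\cdot\nabla_\xi$. A *fan* is a segment $\xi=ua'(t)+v$, $u\in I$, where $t$ and $0\ne v\perp a'(t)$ are fixed. On a fan, $X=\partial_u$ and

$$\kappa=\kappa(u)=\mu\sqrt{u^2+\beta^2},\qquad \beta=|v|>0. \tag{2.4}$$

The first lemma rests on a differential form of the backprojection relation of [2, 3].

**Lemma 1** (Recurrence along fans). *For every $k\ge0$, $X^{2k+1}F_k$ is a finite sum of terms $Z(bg)$. Here $b(t,\xi)$ is smooth and independent of $f$, and $Z$ is a product of at most $2k+1$ factors, each equal to $\partial_t$ or $X$.*

**Proof.** By (2.3) and density, we may assume that $f$ is smooth. We have

$$(X-z\partial_t)f(a+s\xi)=(s-z)\,\partial_tf(a+s\xi),\qquad Xe^{\kappa(s-z)}=(s-z)(X\kappa)e^{\kappa(s-z)}.$$

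Therefore $(X-z\partial_t)F=e^{-\kappa z}(\partial_tg+(X\kappa)g)$. With $F_{-1}=0$, comparison of coefficients gives

$$XF_k=\partial_tF_{k-1}+G_k,\qquad G_k=\frac{(-\kappa)^k}{k!}\big(\partial_tg+(X\kappa)g\big). \tag{2.5}$$

This settles $k=0$. The operator $Y=\partial_tX-X\partial_t=a''(t)\cdot\nabla_\xi$ commutes with $X$, so for $k\ge1$,

$$X^{2k+1}F_k=(\partial_tX-2kY)\,X^{2k-1}F_{k-1}+X^{2k}G_k.$$

The lemma follows by induction. □

We now specify the profiles. Write a nonzero differential operator with polynomial coefficients as

$$\mathcal L=\sum_{i=0}^d s^i\,p_i(\partial_s),\qquad p_d\ne0, \tag{2.6}$$

where the $p_i$ are polynomials. We call it *nonresonant at $\kappa$* if $p_d(\kappa)\ne0$. Let $\mathcal A_\kappa$ be the set of compactly supported $h\in L^1(\mathbb R)$ such that $\mathcal Lh=0$ outside a finite set, for some $\mathcal L$ nonresonant at $\kappa$.

A distribution with finite support is annihilated by multiplication by a nonzero polynomial. We may therefore always arrange that $\mathcal Lh=0$ on all of $\mathbb R$. The class is invariant under translation, and $h\in\mathcal A_\mu$ implies $h(\rho\,\cdot)\in\mathcal A_{\mu\rho}$ for $\rho>0$.

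**Lemma 2** (Nonresonant profiles). *Let $\kappa\ne0$. Then $\mathcal A_\kappa$ is a linear space. It contains every compactly supported integrable function made of finitely many pieces of the following kinds:*

*1. polynomials, algebraic functions, and $(s-b)^{\alpha_1}(c-s)^{\alpha_2}P(s)$ with $P$ a polynomial;*

*2. Gaussians, and $e^{\lambda s}P(s)$ with $\lambda\ne\kappa$.*

**Proof.** Let $\tilde h(\lambda)=\int h(s)e^{-\lambda s}ds$. The equation $\mathcal Lh=0$ is equivalent to $\sum_i(-\partial_\lambda)^i(p_i\tilde h)=0$, whose leading coefficient is $\pm p_d$. Thus $h\in\mathcal A_\kappa$ exactly when $\tilde h$ and its derivatives generate a finitely generated module over the ring of rational functions regular at $\kappa$. This ring is Noetherian, so the property passes to sums.

It remains to consider a single piece. The functions in item 1 solve equations $\sum_{j\le r}q_j(s)\partial_s^jh=0$ with polynomial coefficients and at most a regular singularity at infinity. This means $\deg q_j\le\deg q_r-(r-j)$, so $p_d(\lambda)$ is a nonzero multiple of $\lambda^r$. For item 2, use the operators $\partial_s+2c(s-b)$ and $(\partial_s-\lambda)^r$. □

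From now on, $\mu\ne0$ unless stated otherwise.

**Lemma 3** (Change of sign). *Let $\kappa(u)$ be given by (2.4) and let $Q\in\mathbb C[u,\lambda]$. If one of $Q(u,\kappa(u))$ and $Q(u,-\kappa(u))$ vanishes for infinitely many real $u$, then both vanish identically.*

**Proof.** Let $Q_0(u)+Q_1(u)\lambda$ be the remainder of $Q$ on division by $\lambda^2-\mu^2(u^2+\beta^2)$. The hypothesis gives the polynomial identity $Q_0^2=\mu^2(u^2+\beta^2)Q_1^2$. Unless $Q_0=Q_1=0$, the order of vanishing at $u=i\beta$ is even on the left and odd on the right. □

**Proposition 1** (Rigidity on a fan). *Let $c_0,c_1,\dots$ be polynomials in $u$. There are at most countably many real $u$ for which $\sum c_k(u)z^k$ is the Taylor series of $H_{\kappa(u)}h$ for some nonzero $h\in\mathcal A_{\kappa(u)}$ supported in $(0,\infty)$.*

**Proof.** First fix $\kappa\ne0$ and such an $h$. Consider operators $\mathcal M=\sum_{i=0}^dz^iq_i(\partial_z)$, where $q_d=0$ is allowed. We establish two facts.

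*(a) If $\mathcal MH_\kappa h=0$ near $0$, then $q_d(-\kappa)=0$.*

The equation continues analytically to a neighborhood of infinity. There $H_\kappa h=e^{-\kappa z}S(z)$, where

$$S(z)=-\sum_{j\ge0}z^{-j-1}\int h(s)e^{\kappa s}s^j\,ds=cz^{-m}+O(z^{-m-1}).$$

We can take $c\neq0$, because the moments of a nonzero compactly supported function do not all vanish. Consequently

$$0=\sum_iz^iq_i(\partial_z-\kappa)S=c\,q_d(-\kappa)z^{d-m}+O(z^{d-m-1}),$$

which proves (a).

*(b) For some $d$, there is an $\mathcal M$ with $\mathcal MH_\kappa h=0$ and $q_d(\kappa)\ne0$.*

Take a nonresonant $\mathcal L$ as in (2.6) with $\mathcal Lh=0$ on $\mathbb R$. The operator $H_\kappa$ commutes with differentiation. For any compactly supported distribution $w$,

$$H_\kappa(s^iw)-z^iH_\kappa w=e^{-\kappa z}\int w(s)e^{\kappa s}\,\frac{s^i-z^i}{s-z}\,ds.$$

Thus $\mathcal LH_\kappa h$ is $e^{-\kappa z}$ times a polynomial of degree less than $d$. The operator $\mathcal M=(\partial_z+\kappa)^d\mathcal L$ annihilates $H_\kappa h$, and it has $q_d(\kappa)=(2\kappa)^dp_d(\kappa)\ne0$.

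Now suppose that the proposition fails. Then there are integers $d,e$ and an infinite set $\mathcal U$ of the exceptional values of $u$ for which (b) holds with this $d$ and with all $\deg q_i\le e$.

Among operators with these degree bounds, the condition $\mathcal M\sum c_k(u)z^k=0$ is a linear system in finitely many unknowns, with entries in $\mathbb C[u]$. Choose a basis $\mathcal M_1(u),\dots,\mathcal M_r(u)$ of its solutions over $\mathbb C(u)$, with coefficients polynomial in $u$. For all but finitely many $u$, the system has its generic rank and these operators remain independent. They then span all complex solutions.

Let $q_d^{[j]}(u,\lambda)$ be the coefficient of $z^d$ in $\mathcal M_j(u)$. By (a), $q_d^{[j]}(u,-\kappa(u))=0$ on $\mathcal U$. By Lemma 3, $q_d^{[j]}(u,\kappa(u))=0$ as well. Hence, for all but finitely many $u\in\mathcal U$, every solution has $q_d(\kappa(u))=0$. This contradicts (b). □

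**Theorem 1.** *Let $\mu\ne0$, let $W\subset S^{n-1}$ be open, and let $t_j\to t_0\in T$ with $t_j\ne t_0$. Assume that:*

*1. $g(t_j,\cdot)=0$ almost everywhere on $W$ for every $j\ge1$;*

*2. $h_{t_0,\omega}\in\mathcal A_\mu$ for almost every $\omega\in W$.*

*Then $f=0$ almost everywhere in the cone $\{a(t_0)+r\omega:r>0,\ \omega\in W\}$. Consequently, two sources that satisfy condition 2 and have the same data agree in this cone.*

**Proof.** Pair $g(t,\cdot)$ with a test function supported in $\Gamma=\{\xi:\xi/|\xi|\in W\}$. The result is smooth in $t$ and vanishes at every $t_j$, so all its derivatives vanish at $t_0$. By Lemma 1,

$$X^{2k+1}F_k(t_0,\cdot)=0\quad\text{in }\Gamma,\qquad k\ge0. \tag{2.7}$$

Up to a null set, $\Gamma$ is a countable union of boxes in the coordinates $(u,v)$ that avoid $v=0$. On almost every fan in such a box, every $F_k$ agrees almost everywhere with a polynomial $c_k(u)$.

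Suppose that on such a fan the profiles belong to $\mathcal A_{\kappa(u)}$ for a set of $u$ of positive measure. By Proposition 1, almost all of these profiles are zero. Hence every $c_k$ is the zero polynomial. The expansion of $S$ in the preceding proof shows that $H_\kappa$ is injective, so almost every profile on the fan is zero.

By condition 2, this applies to almost every fan, and Fubini's theorem gives $f=0$ in the cone. The last assertion follows from the linearity in Lemma 2. □

In the plane, the assumption on profiles is needed on only a small part of the measured lines. For $\vec\theta\in S^1$, the ERT is

$$p(\theta,s)=\int_{\mathbb R} f(s\vec\theta+r\vec\theta^\perp)e^{\mu r}\,dr.$$

**Corollary 1** (Uniqueness of the ERT from any open set of lines). *Let $n=2$, $\mu\neq0$, and let $\mathcal G$ be a connected open set of oriented lines. Suppose that $p=0$ almost everywhere on $\mathcal G$, and that $r\mapsto f(s\vec\theta+r\vec\theta^\perp)$ belongs to $\mathcal A_\mu$ on a subset of $\mathcal G$ of positive measure. Then $f=0$ almost everywhere on the union of the lines in $\mathcal G$.*

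**Proof.** Given a line in $\mathcal G$, take two short straight orbits perpendicular to it, both far behind the unit disk. Nearby lines are parametrized by their crossing positions $(t,t')$. On a small rectangle in these coordinates, the transform (1.1) for either orbit is a nonvanishing multiple of $p$.

The sets $t=\text{const}$ are fans of the first orbit, and the sets $t'=\text{const}$ are fans of the second. Since $F_k$ is homogeneous in $\xi$ and $n=2$, equation (2.7) holds on each of these fans.

Suppose that the rectangle contains a set of positive measure of lines with nonresonant profiles. By the proof of Theorem 1, the profiles vanish almost everywhere on a set of positive measure of fans of the first family. Almost every fan of the second family then contains a set of positive measure of zero profiles. Thus almost all profiles in the rectangle vanish. Connectedness carries this conclusion through overlapping rectangles to all of $\mathcal G$. □

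**Remark 1.** Take for $\mathcal G$ the lines meeting an open disk. Corollary 1 then gives uniqueness for the interior problem on the whole plane. The source may be an arbitrary integrable function away from one thin bundle of measured lines.

## III. Hölder stability for piecewise polynomial profiles

Let $\mathcal S(N,D)$ consist of the functions that vanish outside some interval $[b_0,b_N]$ and are polynomials of degree at most $D$ between consecutive points $b_0\le\dots\le b_N$. Put

$$L=N(D+1),\qquad d=(N+1)(D+1).$$

Let $\Omega\subset T\times S^{n-1}$ be open and contain no tangent direction $(t,\pm a'(t))$. We write $\mathrm{TV}(f)$ for the total variation of $f$ on $\mathbb R^n$.

**Problem.** *Estimate $f$ on the rays of $\Omega$ by $\|g\|_{L^2(\Omega)}$, given that almost all profiles on these rays belong to $\mathcal S(N,D)$.*

We first treat one ray, then one fan, and finally give a quantitative form of (2.7). Fix $[s_0,s_1]\subset(0,\infty)$. A *jet* is a Taylor series at $0$ modulo $z^{4d}$, and $|\cdot|$ is a fixed norm on jets. Let $\Sigma$ be the set of jets of the rational functions

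$$\frac{A(z)}{B(z)},\qquad \deg A<d,\qquad B(z)=\prod_{i=1}^d\Big(1-\frac z{y_i}\Big),\quad y_i\in[s_0,s_1]. \tag{3.1}$$

The denominators form a compact family. The coefficients of $A$ are bounded by a constant times the norm of the jet, since $A$ is obtained by multiplying the jet by $B$. Hence $\Sigma$ is a closed cone.

**Lemma 4** (One ray). *Let $h\in\mathcal S(N,D)$ be supported in $[s_0,s_1]$, with $\|h\|_\infty\le1$. Let $E$ be the jet of $\partial_z^{D+1}H_\kappa h$. Then $e^{\kappa z}E\in\Sigma$ and*

$$\|h\|_{L^1}\le C|E|^{1/L}, \tag{3.2}$$

*where $C$ is independent of $h$ and uniform for bounded $\kappa$.*

**Proof.** The distribution $h^{(D+1)}$ is a combination of derivatives of order at most $D$ of Dirac masses at $N+1$ points of $[s_0,s_1]$. Hence $e^{\kappa z}\partial_z^{D+1}H_\kappa h$ has the form (3.1).

Let $\psi$ be a polynomial and let $\Psi^{(D+1)}=\psi$. On a fixed contour around $[s_0,s_1]$, Cauchy's formula gives

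$$\int h\psi\,ds=\pm\frac1{2\pi i}\oint e^{-\kappa z}\frac{A(z)}{B(z)}\Psi(z)\,dz.$$

Thus $|\int h\psi|\le C|E|$ whenever $\psi$ has bounded degree and bounded coefficients.

We now use the sign argument familiar from Markov's moment problem. The function $\operatorname{Re}h$ changes sign at most $ND+N-1=L-1$ times. Choose a real polynomial $\psi=\pm\prod(s-x_i)$, with at most $L-1$ roots $x_i\in[s_0,s_1]$, such that $\psi\operatorname{Re}h\ge0$. For $0<\varepsilon\le1$, we have $|\psi|\ge\varepsilon^{L-1}$ outside a set of length at most $2L\varepsilon$. Therefore

$$\|\operatorname{Re}h\|_{L^1}\le C\varepsilon^{1-L}|E|+2L\varepsilon.$$

The same holds for $\operatorname{Im}h$. Take $\varepsilon=|E|^{1/L}$ if $0<|E|\le1$, and let $\varepsilon\to0$ if $E=0$. The case $|E|>1$ is trivial. □

**Lemma 5** (One fan). *Fix a bounded open interval $I$, an integer $p$, and a compact range of $\beta>0$ in (2.4). Every jet-valued polynomial $P(u)$ of degree at most $p$ satisfies*

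$$\sup_I|P|\le C\int_I\operatorname{dist}\big(e^{\kappa(u)z}P(u),\Sigma\big)\,du. \tag{3.3}$$

**Proof.** The integral is continuous in $(P,\beta)$ and positively homogeneous in $P$. By compactness, it suffices to show that it vanishes only for $P=0$.

Suppose that it vanishes. For each $u\in I$, the congruence

$$B\,e^{\kappa z}P(u)\equiv A\pmod{z^{4d}},\qquad \deg A<d,\quad\deg B\le d, \tag{3.4}$$

then has a solution with $B(0)=1$. This is a homogeneous system of $4d$ linear equations in $2d+1$ unknowns, so its maximal minors vanish. They are polynomials in $(u,\kappa)$. By Lemma 3, they also vanish when $\kappa$ is replaced by $-\kappa$.

We obtain polynomials with the same degree bounds such that $\tilde Be^{-\kappa z}P(u)\equiv\tilde A$ and $\tilde B\ne0$. Eliminating $P(u)$ gives

$$A\tilde B\,e^{-\kappa z}-\tilde AB\,e^{\kappa z}=O(z^{4d}).$$

The left side is annihilated by $(\partial_z^2-\kappa^2)^{2d}$ and has zero Cauchy data at $0$. It therefore vanishes identically. Since $e^{2\kappa z}$ is not rational, $A\tilde B=0$, and so $A=0$. Now (3.4) and $B(0)=1$ give $P(u)=0$. □

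Next we localize near a point $(t_0,\omega_0)\in\Omega$. Choose a compact interval $T_1$ centered at $t_0$ and a small closed ball $V$ centered at $\omega_0$ such that $(t,\xi/|\xi|)\in\Omega$ on $T_1\times V$. The corresponding profiles are supported in a fixed interval $[s_0,s_1]\subset(0,\infty)$. Let $\chi$ be smooth, supported in $V$, and equal to $1$ on $|\xi-\omega_0|<2\varepsilon_0$.

Let $I$ be the interval of radius $\varepsilon_0$ about $\omega_0\cdot a'(t_0)$, and let $\pi_t$ be the orthogonal projection onto $a'(t)^\perp$. Define

$$Q_t=\{ua'(t)+v:\ u\in I,\ v\perp a'(t),\ |v-\pi_t\omega_0|<\varepsilon_0\}.$$

For $t$ in a smaller compact interval $T_0$ centered at $t_0$, we have $\chi=1$ on $Q_t$, and $Q_t$ contains the ball $|\xi-\omega_0|<\varepsilon_0/2$. Since tangent directions are excluded, $|v|$ stays in a compact subset of $(0,\infty)$.

**Proposition 2** (Small data give almost polynomial coefficients). *Assume that $\|f\|_\infty+\mathrm{TV}(f)\le1$ and $\|g\|_{L^2(\Omega)}\le\delta$, where $\delta>0$. For every $k\ge0$ and $0<\gamma<1$ there is a measurable function $P_k(t,\xi)$, polynomial of degree at most $2k$ in $u$ on almost every fan, such that*

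$$\int_{T_0}\int_{Q_t}|F_k-P_k|\,d\xi\,dt\le C\delta^\gamma. \tag{3.5}$$

*The constant is independent of $f$ and $\delta$.*

**Proof.** Since $F_k$ is bounded, we may assume that $\delta$ is small. Put $q=2k+1$ and $R=\delta^{-2}$, and fix an integer $m>4q/(1-\gamma)$. A hat denotes the Fourier transform in $\xi$, with dual variable $\zeta$. Under this transform, $X$ becomes multiplication by $i\phi(t)$, where $\phi(t)=a'(t)\cdot\zeta$. Define

$$\chi_j=X^j\chi,\qquad \Phi_j=\widehat{\chi_jF_k},\qquad \Psi_j=\widehat{\chi_jX^qF_k}.$$

Leibniz's rule gives

$$\Psi_j=\sum_{r=0}^q\binom qr(-1)^r(i\phi)^{q-r}\,\Phi_{j+r}. \tag{3.6}$$

Let $\hat U=\Psi_0/(1+i\phi)^q$. We will prove that

$$\|U\|_{L^2(T_0\times\mathbb R^n)}\le CR^{2q/m}\delta\le C\delta^\gamma. \tag{3.7}$$

This implies the proposition. Indeed, $\partial_u^qF_k=(1+\partial_u)^qU$ on $Q_t$. If $\mathcal I$ denotes integration in $u$ from the left endpoint of $I$, then $P_k=F_k-(1+\mathcal I)^qU$ satisfies $\partial_u^qP_k=0$ and (3.5).

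*Step 1: high frequencies.* The functions $w=\chi_jF_k(t,\cdot)$ are uniformly bounded and have uniformly bounded variation. Hence $\|w(\cdot+y)-w\|_{L^2}^2\le C|y|$. Averaging over $|y|\le1/R$ and using Plancherel's theorem gives $\int_{|\zeta|>R}|\hat w|^2\le C/R$. By (3.6),

$$\int_{|\zeta|>R}|\hat U|^2\,d\zeta\le C\delta^2. \tag{3.8}$$

*Step 2: a time scale for each frequency.* Fix $|\zeta|\le R$ and $t_*\in T_0$. Set

$$\Lambda=\max\Big\{R^{1/m},\ \max_{1\le j\le m}|a^{(j)}(t_*)\cdot\zeta|^{1/j}\Big\},\qquad \ell=R^{-1/(2m^2)}\Lambda^{-1}.$$

Let $J\subset T_1$ be the open interval of length $\ell$ centered at $t_*$. On $J$,

$$|a^{(j)}(t)\cdot\zeta|\le C_j\Lambda^j,\qquad j\ge1. \tag{3.9}$$

For $j\ge m$ this follows from $|\zeta|\le\Lambda^m$, and for $j<m$ from Taylor's formula.

Let $\Theta(t)$ be $\widehat{\psi F_k}(t,\zeta)$ or $\widehat{\psi g}(t,\zeta)$, where $\psi(t,\xi)$ is a fixed smooth function with $\xi$-support in $V$. By (2.3), $\Theta$ is an integral of $f(x)$ against a smooth amplitude times $e^{-i\zeta\cdot(x-a(t))/s}$. Thus (3.9) gives $|\Theta^{(j)}|\le C_j\Lambda^j$ on $J$ for every $j\geq0$.

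Since $\ell\Lambda=R^{-1/(2m^2)}$, a Taylor polynomial of fixed, sufficiently high degree approximates $\Theta$ on $J$. Its error in the $r$-th derivative is at most $C\ell^{-r}R^{-n}$ for $r\le q$. Equivalence of norms on polynomials gives

$$\ell^r\sup_J|\Theta^{(r)}|\le C\Big(\frac1\ell\int_J|\Theta|^2dt\Big)^{1/2}+CR^{-n},\qquad r\le q. \tag{3.10}$$

The Remez inequality [17] bounds a polynomial of fixed degree on an interval by a constant times its supremum on any subset of at least half the length. Hence

$$\sup_J|\Theta|\le C\sup_{J^*}|\Theta|+CR^{-n}\qquad\text{if }J^*\subset J,\ |J^*|\ge\ell/2. \tag{3.11}$$

*Step 3: use of the data.* By Lemma 1 and Leibniz's rule, $\chi_jX^qF_k$ is a finite sum of terms $Z(\psi g)$, where $Z$ has at most $q$ factors $\partial_t$ or $X$. Collect the functions $\psi$ that occur for $j\le(2mn+1)q$. This finite list does not depend on $f$, $R$, $\zeta$ or $t_*$. Put

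$$\Delta=\Big(\frac1\ell\int_J\sum_\psi|\widehat{\psi g}|^2dt\Big)^{1/2}+R^{-n}.$$

By (3.9), $|\phi^{(r)}|\le C\ell^{-r-1}$ on $J$. Together with (3.10), this yields

$$\sup_J|\Psi_j|\le C\ell^{-q}\Delta,\qquad j\le(2mn+1)q. \tag{3.12}$$

We claim that

$$\sup_J|\hat U|\le CR^{2q/m}\Delta. \tag{3.13}$$

If $\Lambda=R^{1/m}$, then $\ell^{-1}\le R^{2/m}$ and (3.12) proves the claim.

Otherwise $|\phi^{(r)}(t_*)|=\Lambda^{r+1}$ for some $r<m$. By (3.9), $|\phi^{(r)}|\ge\Lambda^{r+1}/2$ throughout $J$ when $R$ is large. The sublevel set estimate [18] states that a real function with $|\phi^{(r)}|\ge\lambda$ on an interval of length $\ell$ satisfies $|\phi|\ge c_r\lambda\ell^r$ on at least half of it. We obtain a set $J^*\subset J$ with $|J^*|\ge\ell/2$ on which

$$\ell|\phi|\ge cR^{-1/(2m)},\qquad |\phi|\ge cR^{1/(2m)}.$$

On $J^*$, solving (3.6) for $\Phi_j$ and using (3.12) gives

$$|\Phi_j|\le CR^{q/(2m)}\Delta+CR^{-1/(2m)}\sum_{i=1}^q|\Phi_{j+i}|.$$

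Iterate this inequality $2mn$ times. The remaining terms are $O(R^{-n})$, because each $\Phi_j$ is bounded. Hence $|\Phi_j|\le CR^{q/(2m)}\Delta$ on $J^*$ for $j\le q$. By (3.11), the same bound holds on $J$. Now (3.6) proves (3.13).

*Step 4: summation.* For fixed $\zeta$, cover $T_0$ by finitely many of the intervals $J$, with each point in at most two of them. From (3.13),

$$\int_{T_0}|\hat U|^2dt\le CR^{4q/m}\Big(\int_{T_1}\sum_\psi|\widehat{\psi g}|^2dt+R^{-2n}\Big).$$

Integrate over $|\zeta|\le R$. By homogeneity, $\|g\|_{L^2(T_1\times V)}\le C\delta$, and also $R^{-n}\le\delta^2$. Plancherel's theorem and (3.8) give (3.7). □

**Theorem 2.** *Let $\mu\ne0$ and let $K$ be a compact subset of $\{a(t)+r\omega:(t,\omega)\in\Omega,\ r>0\}$. For every*

$$0<\alpha<\frac1{N(D+1)}$$

*there is a constant $C=C(a,\Omega,K,\mu,N,D,\alpha)$ with the following property. If $\|f\|_\infty+\mathrm{TV}(f)\le M$ and $h_{t,\omega}\in\mathcal S(N,D)$ for almost every $(t,\omega)\in\Omega$, then*

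$$\|f\|_{L^1(K)}\le C\,M^{1-\alpha}\,\|g\|_{L^2(\Omega)}^{\alpha}. \tag{3.14}$$

**Proof.** By scaling, take $M=1$. Let $\delta>\|g\|_{L^2(\Omega)}$ and $\gamma=\alpha L<1$. Given $x_0\in K$, choose a ray $(t_0,\omega_0)\in\Omega$ through $x_0$ and localize as above. The jet of $\partial_z^{D+1}F$ is

$$E(t,\xi)=\sum_{j<4d}\frac{(j+D+1)!}{j!}F_{j+D+1}(t,\xi)\,z^j.$$

Define $P$ by the same formula with $P_k$ in place of $F_k$. By Proposition 2, $\int_{T_0}\int_{Q_t}|E-P|\le C\delta^\gamma$.

Lemma 4 gives $e^{\kappa z}E\in\Sigma$ almost everywhere, so $\operatorname{dist}(e^{\kappa z}P,\Sigma)\le C|E-P|$. By Lemma 5, $\int_I|E|\,du\le C\int_I|E-P|\,du$ on almost every fan. Integrating over the fans, and using (3.2) and Hölder's inequality, we obtain

$$\int_{T_0}\int_{Q_t}\|h_{t,\xi}\|_{L^1}\,d\xi\,dt\le C\Big(\int_{T_0}\int_{Q_t}|E|\,d\xi\,dt\Big)^{1/L}\le C\delta^{\alpha}.$$

Each $Q_t$ contains a fixed ball about $\omega_0$. The substitution $x=a(t)+s\xi$ therefore shows that the left side is at least a constant times the $L^1$ norm of $f$ on a fixed neighborhood of $x_0$. Cover $K$ by finitely many such neighborhoods, and let $\delta$ decrease to $\|g\|_{L^2(\Omega)}$. □

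**Remark 2.** The theorem covers all sums $\sum_{i=1}^rP_i\mathbf 1_{E_i}$, where the $P_i$ are polynomials of degree at most $D$ with bounded coefficients and the $E_i$ are arbitrary convex subsets of the unit ball. Here $N=2r-1$. This family is infinite-dimensional, and no separation of edges or lower bound on jumps is required.

**Minimization criterion.** Let $\mathcal C$ be the class of sources in Theorem 2. Suppose that the data of $f\in\mathcal C$ are measured with $L^2(\Omega)$ error at most $\delta>0$. Let $\tilde f\in\mathcal C$ minimize the $L^2(\Omega)$ misfit to within $\delta$. The data of $\tilde f-f$ then have norm at most $3\delta$, and its profiles belong to $\mathcal S(2N+1,D)$. Theorem 2 gives

$$\|\tilde f-f\|_{L^1(K)}\le CM^{1-\alpha}\delta^\alpha,\qquad 0<\alpha<\frac1{(2N+1)(D+1)}. \tag{3.15}$$

## IV. Sharpness results

**The Hölder threshold.** Let a nontangent ray $(t_0,\omega_0)$ pass through a point $x_0$ of the open unit ball. Let $\Omega$ be a sufficiently small neighborhood of $(t_0,\omega_0)$, and let $K$ be a small closed ball about $x_0$.

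The functions in $\mathcal S(N,D)$ with breakpoints $0,1/N,\dots,1$ form a space of dimension $L$. Choose a nonzero $\psi$ in this space that is orthogonal to all polynomials of degree at most $L-2$, and put

$$f_\varepsilon(x)=\psi\Big(\frac{(x-x_0)\cdot\omega_0}{\varepsilon}\Big)\mathbf 1_{\{|x|\le1\}}. \tag{4.1}$$

For small $\varepsilon$, every measured ray crosses the whole slab inside the ball. The profiles belong to $\mathcal S(N,D)$, and $\|f_\varepsilon\|_\infty+\mathrm{TV}(f_\varepsilon)$ is bounded. Up to a bounded factor, the data equal

$$\varepsilon\int_0^1\psi(y)\exp\Big(\frac{\mu\varepsilon y}{\omega\cdot\omega_0}\Big)dy=O(\varepsilon^L). \tag{4.2}$$

Since $\|f_\varepsilon\|_{L^1(K)}\ge c\varepsilon$, estimate (3.14) fails for every $\alpha>1/L$.

**The need for attenuation.** If $\mu=0$ and $L\ge2$, then (4.2) is exactly zero. Thus both theorems fail for the unattenuated X-ray transform, even for two constant layers.

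**The nonresonance condition.** In the plane, let

$$f_b(x)=\frac{\cos\big(\mu\sqrt{b^2-|x|^2}\big)}{\sqrt{b^2-|x|^2}}\,\mathbf 1_{\{|x|<b\}}.$$

The one-dimensional version of this function occurs in the theory of the cosh-weighted Hilbert transform [19]. For $|s|<b$ and $c=\sqrt{b^2-s^2}$, the ERT of $f_b$ is

$$\int_0^\pi e^{\mu c\cos\varphi}\cos(\mu c\sin\varphi)\,d\varphi=\frac12\int_{-\pi}^{\pi}\exp(\mu ce^{i\varphi})\,d\varphi=\pi.$$

Hence $f_1-f_{1/2}$ has zero data on every line meeting the disk $|x|<1/2$.

On a line, the derivatives of each piece span a finite-dimensional space over the rational functions. Each profile therefore solves a linear differential equation with polynomial coefficients outside a finite set. So the condition $p_d(\mu)\ne0$ cannot be removed from Theorem 1, even when all directions are measured.

## V. Discussion and conclusion

A nonzero constant attenuation removes the ambiguity of thin-beam data for all nonresonant profiles. For piecewise polynomial profiles, it gives Hölder stability with the sharp threshold $1/(N(D+1))$. Neither a half scan, a chord of the orbit, a known subregion nor a view of the object's edge is needed.

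Our structural assumption concerns whole rays, while the assumptions in [1, 5, 6] concern only the ROI. Those theorems use much more data, but they are not special cases of ours.

Several questions remain. We have not decided the endpoint $\alpha=1/(N(D+1))$, and stability is proved only for polynomial pieces. The constant in (3.14) comes partly from a compactness argument, and by (4.2) it must blow up on thin beams as $\mu\to0$ when $L\ge2$. Finally, the minimization behind (3.15) is not convex, and we have not tested it numerically.
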